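# Learning from positive and negative examples in hereditary classes of contexts: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classification by concept-based (JSM) hypotheses is considered when the positive and negative contexts are drawn separately from two hereditary classes. For every such pair of classes, deciding whether an object contains a positive hypothesis is shown to be either solvable in polynomial time or NP-complete. There are exactly six minimal hard pairs of classes, and they are given explicitly. For all remaining tractable pairs, the problem reduces to polynomially many membership tests, 2-satisfiability problems, and matroid intersection problems. Generation of minimal hypotheses is also classified, for every hereditary class of positive contexts with unrestricted negative contexts. It is either polynomial, or incremental quasi-polynomial and at least as hard as hypergraph dualization, or NP-hard.

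*Keywords:* Concept lattices; JSM-method; Hereditary classes; Complexity dichotomy; VC-dimension

## 1. Introduction

In the JSM-method of Finn [10], a positive hypothesis is an intersection of descriptions of positive examples that is contained in no negative example. A new object is classified according to the hypotheses that it contains. Kuznetsov [14] studied this model in the language of formal concept analysis [11] and asked whether an object can be classified without generating all minimal hypotheses. He proved that the underlying decision problem is NP-complete and gave several sufficient conditions for tractability. Babin and Kuznetsov [3] later proved that minimal hypotheses cannot be generated in output-polynomial time unless P = NP. They related generation to dualization in lattices, which Elbassioni [8] solved in quasi-polynomial time for distributive lattices.

These results leave open which restrictions on the examples make the method tractable. We answer this question for classification under all restrictions that apply to the two contexts separately and survive deletion of objects and attributes. The answer is a dichotomy between P and NP-completeness, with six minimal obstructions (Theorem 8). Its polynomial side includes classes with exponentially many minimal hypotheses. For generation of minimal hypotheses we obtain a trichotomy over all such restrictions of the positive context (Theorem 10).

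The main tool is a covering theorem for graphs of bounded VC-dimension (Theorem 5). Its closest predecessors concern independent sets. Balas and Yu [4] bounded the number of maximal independent sets in the absence of large induced matchings, and Yolov [18] extended this to hypergraphs of bounded rank. Brandstädt and Mosca [6] reduced graphs without many mutually nonadjacent claws to claw-free graphs. Gartland and Lokshtanov [12] reduced the independent set problem with any forbidden induced subgraph to the cases of its components, in quasi-polynomial time. Here the reduction has to be polynomial and has to preserve domination constraints. Our proof follows the scheme of Alon and Kleitman [2], in which the minimax theorem is followed by sampling; see [5] for a use of this scheme in hereditary graph classes.

Section 2 contains the definitions and the six obstructions. Section 3 describes instances in which certain small subgraphs are absent, and Section 4 shows how to remove these subgraphs. Classification is treated in Section 5 and minimal hypotheses in Section 6.

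## 2. Main definitions: hypotheses, hereditary classes, and critical pairs

**Definition 1.** A *context* $K=(G,M,I)$ consists of finite sets $G$ of objects and $M$ of attributes, and a relation $I\subseteq G\times M$. For $X\subseteq G$, let $X'$ be the set of attributes common to all objects of $X$. For $Y\subseteq M$, let $Y'$ be the set of objects having all attributes of $Y$. The sets $X'$, including $\emptyset'=M$, are the *intents*, and $Y''$ is the least intent containing $Y$.

The examples form a positive context $K_+=(G_+,M,I_+)$ and a negative context $K_-=(G_-,M,I_-)$. In these contexts we replace the prime by $+$ and $-$, respectively. Put $n=|G_+|+|G_-|+|M|+2$.

**Definition 2** (see [14]). A *positive hypothesis* is an intent of $K_+$ contained in none of the sets $\{f\}^-$, $f\in G_-$. Negative hypotheses are defined symmetrically. An object with attribute set $T\subseteq M$ is *classified positively* if $T$ contains a positive hypothesis and no negative one. A *minimal hypothesis* will mean an inclusion-minimal positive hypothesis.

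The *graph* of a context is the bipartite graph in which an object is adjacent to the attributes that it **does not have**. We identify a context with its graph and write $\Lambda_+,\Lambda_-$ for the graphs of $K_+,K_-$.

A graph *contains* $H$ if it has an induced copy of $H$, with objects corresponding to objects and attributes to attributes. Otherwise it *omits* $H$. We write $H+H'$ for a disjoint union and $kH$ for the disjoint union of $k$ copies of $H$. The set of vertices with a neighbor in $A$ is denoted by $N(A)$.

**Definition 3.** A class of contexts is *hereditary* if it is closed under isomorphism and under deletion of objects and attributes. For hereditary classes $\mathcal K_+,\mathcal K_-$, the problem "hypothesis for a positive classification", HFPC$(\mathcal K_+,\mathcal K_-)$, is the following.

*Instance:* Contexts $K_+\in\mathcal K_+$ and $K_-\in\mathcal K_-$ with common attribute set $M$, and a set $T\subseteq M$.

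*Question:* Does $T$ contain a positive hypothesis?

Membership in the classes is a promise, so the classes need not be decidable.

We use the following six trees.

- $P_3$, $P_5$, and $P_9$ are the paths with 3, 5, and 9 vertices whose ends are attributes.
- $C$ consists of one object adjacent to three attributes.
- $F$ is obtained from $P_5$ by attaching one more attribute to one of its objects.
- $S$ consists of an attribute adjacent to three objects, each adjacent to one further attribute of its own.

**Definition 4.** The *critical pairs* $(H_+,H_-)$ are the following.

| No. | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $H_+$ | $S$ | $F$ | $P_9$ | $S+F$ | $S+P_9$ | $P_5$ |
| $H_-$ | $P_5$ | $C$ | $C$ | $P_3$ | $P_3$ | $C+P_5$ |

An instance is *$k$-free* if there is no critical pair for which $\Lambda_+$ contains $kH_+$ and $\Lambda_-$ contains $kH_-$. A pair of classes $(\mathcal K_+,\mathcal K_-)$ is *hard* if, for some critical pair, $kH_+\in\mathcal K_+$ and $kH_-\in\mathcal K_-$ for all $k$.

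**Example 1.** Suppose that all degrees in both graphs are at most two. Every critical pair involves $S$ or $C$, so these classes do not form a hard pair. They do admit $2^q$ minimal hypotheses on $2q$ attributes: take a perfect matching for $\Lambda_+$ and $qP_3$ for $\Lambda_-$. Allowing attributes of degree three in both classes gives a hard pair (No. 1). So does allowing objects of degree three (No. 6).

## 3. Graph-theoretic interpretation of classification

Fix an instance and put $V=M\setminus T$. Define

$$\mathcal D=\{Y\subseteq T\mid \text{every }v\in V\text{ has a neighbor }g\in G_+\text{ with }N(g)\cap Y=\emptyset\},$$

$$\mathcal U=\{Y\subseteq T\mid N(f)\cap Y\ne\emptyset\text{ for every }f\in G_-\}.$$

The family $\mathcal D$ depends only on $(\Lambda_+,T)$ and is closed under taking subsets. The family $\mathcal U$ depends only on $(\Lambda_-,T)$ and is closed under taking supersets within $T$. Membership in each is decidable in polynomial time. We call the sets $N(f)\cap T$ the *clauses* of $\mathcal U$.

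The next statement is a form of the quadripartite graph interpretation in [14].

**Proposition 1.** *A set $Y\subseteq T$ belongs to $\mathcal D$ iff $Y^{++}\subseteq T$. The set $T$ contains a positive hypothesis iff $\mathcal D\cap\mathcal U\ne\emptyset$.*

**Proof.** The objects of $Y^+$ are those with no neighbor in $Y$, and $v\notin Y^{++}$ iff one of them is adjacent to $v$. This proves the first assertion. Next, $Y\in\mathcal U$ iff no negative example has all attributes of $Y$. Thus a hypothesis inside $T$ belongs to both families. Conversely, if $Y$ belongs to both, then $Y^{++}$ is a hypothesis inside $T$. □

**Definition 5.** A *gadget* is an induced subgraph of one of the following forms. Its *ports* $a,b,c$ lie in $T$, and $v,v'$ lie in $V$.

The *positive* gadgets, in $\Lambda_+$, are:

- the *pair*: a path $a,g,v,g',b$;
- the *triple*: a copy of $S$ with center $v$ and leaves $a,b,c$;
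- the *fork*, which has three shapes:
  - (i) a path $a,g,v,g',b$ with $c$ attached to $g'$;
  - (ii) a path $b,g_1,v,g_2,a,g_4,v',g_3,c$;
  - (iii) the tree obtained from (ii) by identifying $g_2$ and $g_4$.

The *negative* gadgets, in $\Lambda_-$, are:

- the *pair*: a path $a,f,b$;
- the *triple*: a copy of $C$ with leaves $a,b,c$;
- the *fork*: a path $b,f,a,f',c$.

Every positive fork contains $F$ or $P_9$. In shape (iii), deleting $b$ and $g_1$ leaves $F$.

Taken by itself, a positive pair or triple requires some port to be outside $Y$. A positive fork forbids $a\in Y$ together with $b\in Y$ or $c\in Y$. The negative gadgets impose the same conditions on $T\setminus Y$.

**Lemma 2.**

1. *If there is no positive pair, then $\mathcal D$ is empty or consists of all subsets of one set.*
2. *If there is no positive triple, then $\mathcal D$ is defined by a 2-CNF.*
3. *If there is no positive fork, then $\mathcal D$ is empty or is the family of independent sets of a matroid.*

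*The set in 1 and the formula in 2 can be computed in polynomial time.*

**Proof.** Say that $v\in V$ *rejects* $Y$ if every positive example adjacent to $v$ has a neighbor in $Y$. Let $Y$ be a minimal subset of $T$ outside $\mathcal D$, and let $v$ reject it. For every $a\in Y$, minimality gives a neighbor $g_a$ of $v$ with $N(g_a)\cap Y=\{a\}$. Hence two elements of $Y$ yield a positive pair, and three yield a positive triple. So in cases 1 and 2 all minimal nonmembers have size at most one and at most two, respectively. They can be found by enumeration, which proves these cases.

For 3, suppose that $\mathcal D\neq\emptyset$. We first show that there are no set $Z\subseteq T$ and distinct $a,b,c\in T\setminus Z$ such that

$$Z\cup\{a\},\ Z\cup\{b,c\}\in\mathcal D,\qquad Z\cup\{a,b\},\ Z\cup\{a,c\}\notin\mathcal D.\tag{1}$$

Suppose otherwise. Let $v$ reject $Z\cup\{a,b\}$ and let $v'$ reject $Z\cup\{a,c\}$. Choose neighbors $g_1$ of $v$ and $g_3$ of $v'$ that have no neighbor in $Z\cup\{a\}$. Choose neighbors $g_2$ of $v$ and $g_4$ of $v'$ that have no neighbor in $Z\cup\{b,c\}$. Rejection forces the edges $g_1b$, $g_3c$, $g_2a$, and $g_4a$.

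If $g_1c$ is an edge, then $v,g_1,g_2,a,b,c$ induce a fork of shape (i). The case of an edge $g_3b$ is symmetric. Assume that neither is an edge. Then $g_1$ has no neighbor in $Z\cup\{a,c\}$, so it is not adjacent to $v'$. Likewise $g_3$ is not adjacent to $v$. In particular, $v\ne v'$.

If $g_2$ or $g_4$ is adjacent to both $v$ and $v'$, it forms a fork of shape (iii) with $g_1,g_3,v,v',a,b,c$. Otherwise the four objects are distinct, and we obtain a fork of shape (ii). Thus (1) is impossible.

Now let $Y,Y_1\in\mathcal D$ with $|Y|<|Y_1|$. We prove by induction on $|Y\setminus Y_1|$ that some element of $Y_1\setminus Y$ can be added to $Y$ within $\mathcal D$. This is clear if $Y\subseteq Y_1$. Otherwise take $a\in Y\setminus Y_1$ and put $Z=Y\setminus\{a\}$. Two applications of the induction hypothesis give distinct $b,c\in Y_1\setminus Y$ with $Z\cup\{b,c\}\in\mathcal D$. Since (1) fails, $b$ or $c$ can be added to $Y$. □

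**Lemma 3.** *If there is no negative pair, every clause has at most one element. If there is no negative triple, every clause has at most two elements. If there is no negative fork, the distinct inclusion-minimal clauses are pairwise disjoint.*

**Proof.** The first two assertions follow from the definition. Two intersecting incomparable clauses give a fork: take $a$ in their intersection and $b,c$ in their two differences. □

## 4. Removing gadgets

Two vertex sets are *separated* if they are disjoint and no edge joins them. A graph with few pairwise separated gadgets may still contain many disjoint gadgets. We show that polynomially many cases suffice to remove all of them.

A set system *shatters* a set $Q$ if every subset of $Q$ is a *trace*, that is, the intersection of $Q$ with a member of the system. The *VC-dimension* is the largest size of a shattered set. The VC-dimension of a graph is that of its system of vertex neighborhoods. We use two classical facts about finite set systems of VC-dimension at most $d$, where $d\ge1$.

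- **Trace bound** [15]. There are at most $(s+1)^d$ traces on a set of $s$ points.
- **Approximation theorem** [17]. There is an absolute constant $c$ with the following property. For every probability distribution on the points and every $0<\varepsilon\le1/2$, there is a nonempty list of at most $(d/\varepsilon)^c$ points, with repetitions allowed, in which the relative frequency of each member of the system differs from its probability by at most $\varepsilon$.

**Lemma 4.** *If the graph of a context omits a graph $H$ with $r$ vertices, then its VC-dimension is less than $2r$.*

**Proof.** A shattered set of $2r$ vertices lies on one side. Embed the corresponding side of $H$ in its first $r$ vertices. Give each vertex $u$ on the other side of $H$ its own marker among the last $r$ vertices. Choose a vertex whose trace consists of this marker and the image of $N(u)$. The chosen vertices are distinct and complete an induced copy of $H$, a contradiction. □

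**Theorem 5.** *Let $d,h,k\ge2$. Let $\Lambda$ be a graph with at most $n$ vertices and VC-dimension at most $d$, and let $W$ be a vertex set meeting every edge. Let $\Pi$ be a given family of nonempty vertex sets, called patterns. Suppose that each pattern has at most $h$ vertices and induces a subgraph without isolated vertices, and that no $k$ patterns are pairwise separated.*

*Then in time $n^{(dhk)^{O(1)}}$ one can compute a list of pairs $(A,D)$ of subsets of $W$ such that:*

1. *for each listed pair, every pattern meets $N(A)\cup D$;*
2. *for every $R\subseteq W$, some listed pair satisfies $A\subseteq R$ and $D\cap R=\emptyset$.*

**Proof.** If $\Pi$ is empty, output $(\emptyset,\emptyset)$. Otherwise put $\varepsilon=1/(4hk^2)$. For $z\in W$, let

$$\Pi_z=\{\Gamma\in\Pi\mid N(z)\cap\Gamma\ne\emptyset\}.$$

The trace of $\Pi_z$ on $s$ patterns is determined by the neighbors of $z$ in their union. If these patterns are shattered, then $2^s\le(hs+1)^d$. Thus the system of sets $\Pi_z$ has VC-dimension $(dh)^{O(1)}$. Let $m=(dhk)^{O(1)}$ be the bound on list length given by the approximation theorem for this system and error $\varepsilon$.

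We call two kinds of vertex sets *cuts*. A cut of the first kind is $N(z)$, where $z\in W$. A cut of the second kind is

$$\{z\in W\mid z\text{ has a neighbor in more than }2\varepsilon\ell\text{ of }\Gamma_1,\dots,\Gamma_\ell\},\tag{2}$$

where $\Gamma_1,\dots,\Gamma_\ell$ is a list of patterns and $1\le\ell\le m$.

Fix $R\subseteq W$. A cut of the first kind is *admissible* if $z\in R$. A cut of the second kind is *admissible* if it is disjoint from $R$.

*Step 1. For every probability distribution $\mu$ on $\Pi$, some admissible cut meets a random pattern with probability greater than $\varepsilon$.*

If $\mu(\Pi_z)>\varepsilon$ for some $z\in R$, take $N(z)$. Otherwise choose a list of at most $m$ patterns that approximates $\mu$ within $\varepsilon$ on all sets $\Pi_z$, and let $B$ be its cut (2). For $z\in R$, the frequency of $\Pi_z$ is at most $2\varepsilon$, so $B$ is admissible. Moreover,

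$$\mu(\Pi_z)\le3\varepsilon\qquad\text{for all }z\in W\setminus B.\tag{3}$$

Suppose that $B$ meets a random pattern with probability at most $\varepsilon$. Draw $k$ patterns $\Delta_1,\dots,\Delta_k$ independently. The probability that some of them meets $B$ is at most $k\varepsilon$. For $i\ne j$, by (3), the probability that a vertex of $\Delta_i\cap(W\setminus B)$ has a neighbor in $\Delta_j$ is at most $3h\varepsilon$. Since

$$k\varepsilon+3hk(k-1)\varepsilon<1,$$

there is an outcome in which none of these events occurs.

Every edge has an end in $W$, so in this outcome no edge has one end in $\Delta_i$ and the other in $\Delta_j$ for $i\ne j$. The patterns are also disjoint, because a common vertex and its neighbor in one of them would give such an edge. We have obtained $k$ pairwise separated patterns, a contradiction.

*Step 2. There are at most $t$ admissible cuts whose union meets every pattern, where $t=(dhk)^{O(1)}$ does not depend on $R$.*

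By Step 1 and the minimax theorem, there is a distribution on admissible cuts under which each pattern is met with probability at least $\varepsilon$. Consider the set system whose points are the admissible cuts and which has, for each pattern, the set of cuts meeting it.

Any $s$ cuts are described by a set $Q$ of at most $hms$ vertices. Which of these cuts contain a vertex $u$ is determined by $N(u)\cap Q$ and by whether $u\in W$. A pattern has at most $h$ vertices, so the system has at most

$$\bigl(2(hms+1)^d\bigr)^h$$

traces on these cuts. Comparing this number with $2^s$ shows that its VC-dimension is $(dhk)^{O(1)}$. The approximation theorem with error $\varepsilon/2$ gives a list of $(dhk)^{O(1)}$ admissible cuts in which each pattern is met with positive frequency.

*Step 3. The algorithm.*

Enumerate all descriptions of at most $t$ cuts, and keep those whose union meets every pattern. For each, let $A$ consist of the vertices defining its cuts of the first kind, and let $D$ be the union of its cuts of the second kind. This takes time $n^{O(hmt)}$. Property 1 holds by construction, and property 2 holds by Step 2. □

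We now turn a pair $(A,D)$ into a subfamily of $\mathcal D$ or $\mathcal U$.

**Definition 6.** On the *positive side* take $\Lambda=\Lambda_+$ and $W=G_+\cup T$. On the *negative side* let $\Lambda$ be the subgraph of $\Lambda_-$ induced by $G_-\cup T$, and take $W=T$. The *residual graph* of $(A,D)$ is obtained from $\Lambda$ by deleting $N(A)\cup D$.

The *positive piece* of $(A,D)$ is the family defined in the same way as $\mathcal D$, using the residual graph and the remaining parts of $T$ and $V$.

The *negative piece* consists of the subsets of $T$ meeting all of the following clauses: the singletons $\{a\}$, $a\in A$, and the neighborhoods of the objects in the residual graph.

Lemma 2 applies to a positive piece whenever its residual graph has no gadget of the relevant kind. Lemma 3 applies to negative pieces in the same way, since the added singletons are disjoint from all other clauses.

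**Lemma 6.** *For a list of pairs with property 2 of Theorem 5, the union of the pieces is $\mathcal D$ on the positive side and $\mathcal U$ on the negative side.*

**Proof.** Let $Y$ belong to a positive piece. The condition defining $\mathcal D$ holds for every remaining $v\in V$. A deleted $v\in V$ has a neighbor $g\in A$, since $D\cap V=\emptyset$. All of $N(g)$ was deleted, so $N(g)\cap Y=\emptyset$. Hence $Y\in\mathcal D$.

Conversely, let $Y\in\mathcal D$ and apply property 2 to $R=Y\cup Y^+$. There are no edges within $R$, so $R$ avoids both $N(A)$ and $D$. Thus $Y$ and all objects witnessing $Y\in\mathcal D$ remain in the residual graph, and $Y$ belongs to the piece.

A member of a negative piece meets $N(f)$ in $A$ if $f$ was deleted, and in a residual clause otherwise. So it belongs to $\mathcal U$. Conversely, for $Y\in\mathcal U$, property 2 with $R=Y$ gives a piece containing $Y$. □

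## 5. Complexity of classification

### 5.1. Polynomial cases

**Theorem 7.** *For $k\ge2$, the HFPC problem can be solved on $k$-free instances in time $n^{k^{O(1)}}$.*

**Proof.** Say that a side has *many* gadgets of a given kind if its graph contains the graph indicated below.

| | Pairs | Triples | Forks |
|---|---|---|---|
| $\Lambda_+$ | $kP_5$ | $kS$ | $kF$ or $kP_9$ |
| $\Lambda_-$ | $kP_3$ | $kC$ | $kP_5$ |

Suppose that a side does not have many gadgets of some kind. Its VC-dimension is then $O(k)$ by Lemma 4. It also has no $2k$ pairwise separated gadgets of that kind. Apply Theorem 5 with these gadgets as patterns. By Lemma 6, the family $\mathcal D$ or $\mathcal U$ of this side splits into $n^{k^{O(1)}}$ pieces whose residual graphs have no such gadget.

By Proposition 1, we must test whether $\mathcal D$ meets $\mathcal U$.

*Case 1: some side does not have many pairs.* If it is the positive side, split $\mathcal D$ into pieces without pairs. Each nonempty piece has a greatest member, which we test for membership in $\mathcal U$. If it is the negative side, split $\mathcal U$ instead. Each nonempty piece has a least member, which we test for membership in $\mathcal D$.

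*Case 2: neither side has many triples.* Split both families into pieces without triples. By Lemmas 2 and 3, whether a positive piece meets a negative piece is a 2-satisfiability problem.

*Case 3: neither side has many forks.* Split both families into pieces without forks, and discard empty pieces. A positive piece is a matroid on $T$. A negative piece requires meeting pairwise disjoint sets $B_1,\dots,B_q$. Consider the partition matroid that allows at most one element from each $B_i$ and no other elements. The two pieces meet iff the two matroids have a common independent set of size $q$. This is decidable in polynomial time, since a largest common independent set of two matroids can be found in polynomial time from their independence tests [7].

*Case 4: none of the preceding cases applies.* Some side has many triples and some side has many forks. Critical pairs 1–3 exclude many triples on one side together with many forks on the other. Hence one side, say $\sigma$, has many gadgets of both kinds, and the other side has many of neither kind.

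The other side has many pairs. By critical pairs 4–6, the side $\sigma$ therefore omits both $k(S+F)$ and $k(S+P_9)$ if it is positive, and omits $k(C+P_5)$ if it is negative. In particular, its VC-dimension is $O(k)$.

Take as patterns on $\sigma$ all unions of a triple and a fork, whether or not the two are separated. Each has at most 16 vertices. There are no $3k$ pairwise separated patterns. Otherwise we could take triples from $k$ of them and forks from the other $2k$. On the positive side, at least $k$ of these forks contain the same one of $F,P_9$. On either side we would obtain an omitted graph.

Theorem 5 and Lemma 6 now split the family of $\sigma$ into pieces, each having no triple or having no fork. The family of the other side has two decompositions, one without triples and one without forks. Compare each piece of $\sigma$ with all pieces of the appropriate decomposition, as in Case 2 or Case 3.

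The applicable case can be found by exhaustive search in time $n^{O(k)}$. Each case involves $n^{k^{O(1)}}$ polynomial tests. □

### 5.2. The dichotomy

**Theorem 8.** *Let $\mathcal K_+,\mathcal K_-$ be hereditary classes. If $(\mathcal K_+,\mathcal K_-)$ is hard in the sense of Definition 4, then HFPC$(\mathcal K_+,\mathcal K_-)$ is NP-complete. Otherwise it is solvable in polynomial time.*

**Proof.** If the pair is not hard, heredity gives one value of $k$ for which all instances are $k$-free, and Theorem 7 applies. Membership in NP is clear. It remains to reduce 3-satisfiability to the problem for each critical pair.

We start with the standard transformation of [16]. Replace the occurrences of each variable by new variables $x_1,\dots,x_r$, and add the clauses $\neg x_i\vee x_{i+1}$ with indices modulo $r$. Every clause now has two or three occurrences. Every variable has two occurrences of one sign and one occurrence, called *odd*, of the other sign. The formula is satisfiable iff some occurrences can be switched *on* so that:

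- every clause has an occurrence that is on;
- no odd occurrence is on together with another occurrence of its variable.

Represent each variable by a fork, with port $a$ for the odd occurrence and ports $b,c$ for the others. Represent each clause by a pair or triple, with one port for each occurrence. Use the following sides.

| Critical pair | Forks | Clause gadgets |
|---|---|---|
| 1 | negative | positive |
| 2, 3 | positive, of shapes (i), (ii) respectively | negative |
| 4, 5 | positive, of shapes (i), (ii) respectively | positive |
| 6 | negative | negative |

A port of a positive fork or of a negative clause gadget is on if it belongs to $Y$. A port of a negative fork or of a positive clause gadget is on if it does not belong to $Y$. The gadgets then express exactly the two conditions above.

Each occurrence has a fork port $\alpha$ and a clause port $\gamma$. For critical pairs 1–3, these lie on opposite sides and follow the same convention, and we identify them. For pairs 4 and 5, add a negative pair with ports $\alpha,\gamma$. For pair 6, add a positive pair with these ports. In both situations, the added gadget says that $\alpha$ is on whenever $\gamma$ is on.

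Let $T$ be the set of all ports. The remaining attributes are made isolated in $\Lambda_-$. A satisfying assignment gives a member of $\mathcal D\cap\mathcal U$ by switching on exactly the ports of true occurrences. Conversely, for a member of $\mathcal D\cap\mathcal U$, the occurrences whose clause ports are on satisfy both conditions.

Each port lies in exactly one gadget on each side. Every component of $\Lambda_+$ is therefore contained in $H_+$, and every component of $\Lambda_-$ in $H_-$. So the two graphs are contained in $kH_+$ and $kH_-$ for large $k$, and belong to the required classes. □

None of the six critical pairs is redundant. The trees $S,F,P_9$ are pairwise incomparable under containment, and none is contained in $P_5$. The trees $C,P_5$ are incomparable, and neither is contained in $P_3$. Each critical pair has exactly two of the five features "$S$, $F$, or $P_9$ on the positive side; $C$ or $P_5$ on the negative side", and no two critical pairs have the same two.

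In the reduction for pair 6, every object has a neighbor of degree one. Distinct sets of objects thus give distinct intents, and both concept lattices are Boolean. In particular, distributivity of the two lattices does not suffice for tractable classification, unless P = NP.

**Corollary.** *For a hereditary class $\mathcal K$, the problem HFPC$(\mathcal K,\mathcal K)$ is NP-complete if $\mathcal K$ includes all $kS$, or all $k(C+P_5)$, or all $kP_9$ together with all $kC$. Otherwise it is solvable in polynomial time.*

**Proof.** These conditions correspond to critical pairs 1, 6, and 3, since $S$ contains $P_5$. Pairs 4 and 5 imply the first condition. Pair 2 implies the second, since $2F$ contains $C+P_5$. □

The full classification rule also requires the absence of a negative hypothesis.

**Corollary.** *For contexts from hereditary classes $\mathcal K_+,\mathcal K_-$, deciding whether an object is classified positively is NP-hard if $(\mathcal K_+,\mathcal K_-)$ is hard, coNP-hard if $(\mathcal K_-,\mathcal K_+)$ is hard, and polynomial if neither pair is hard.*

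**Proof.** The last assertion follows from two applications of Theorem 8. In the reduction above, every negative intent contains the nonempty set $V$. Hence $T$ contains no negative hypothesis, which proves the first assertion.

For the second, exchange the two contexts in the reduction, and let $T_0$ be the set of ports. For every $v\in V$, add a new attribute $a_v$ to $T$ and a positive example adjacent only to $v$ and $a_v$. Make $a_v$ isolated in $\Lambda_-$. The new components are copies of $P_3$ and isolated attributes, so the contexts stay in their classes.

Every negative intent contains all $a_v$, so $T$ still contains a negative hypothesis iff the formula is satisfiable. The common attributes of the new examples form $T_0$. This is a positive hypothesis, because every negative example lacks a port. Thus the classification is positive iff the formula is unsatisfiable. □

The exponent in Theorem 7 is unlikely to be independent of $k$.

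**Proposition 9.** *Unless FPT = W[1], the HFPC problem on $k$-free instances cannot be solved in time $\varphi(k)n^{O(1)}$ for any computable function $\varphi$.*

**Proof.** Given a graph whose vertex set $T$ is partitioned into nonempty sets $T_1,\dots,T_r$, deciding whether it has a clique with one vertex in each part is W[1]-hard with parameter $r$ [9].

Take $V=\{v_1,\dots,v_r\}$. For each $a\in T_i$, take a positive example with neighborhood $\{v_i\}\cup(T_i\setminus\{a\})$. Then $\mathcal D$ consists of the sets with at most one element in each part. Take a negative example with neighborhood $T_i$ for each $i$. For all nonadjacent $a\in T_i$ and $b\in T_j$ with $i\ne j$, take one with neighborhood $(T_i\cup T_j)\setminus\{a,b\}$. The members of $\mathcal D\cap\mathcal U$ are exactly the required cliques.

A positive example is adjacent to all but at most one attribute of its component. So no component of $\Lambda_+$ contains $2P_5$. At most $r$ components have edges, and hence $\Lambda_+$ omits $(r+1)P_5$. Every $H_+$ contains $P_5$, so the instance is $(r+1)$-free. □

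## 6. Complexity of generating minimal hypotheses

In this section the negative context is unrestricted. Following [3], we consider the problem "additional minimal hypothesis".

*Instance:* Contexts $K_+,K_-$ and a family $\mathcal H$ of minimal hypotheses.

*Question:* Is there a minimal hypothesis outside $\mathcal H$?

We use the following theorem of Elbassioni [8]. Let a distributive lattice be given by its poset of at most $n$ join-irreducible elements. Let $\mathcal A,\mathcal B$ be sets of its elements such that no member of $\mathcal A$ is below or equal to a member of $\mathcal B$, and put $s=|\mathcal A|+|\mathcal B|+2$. In time $n^{O(1)}s^{O(\log s)}$ one can find an element $x$ with $x\not\ge a$ for all $a\in\mathcal A$ and $x\not\le b$ for all $b\in\mathcal B$, or determine that none exists.

Let $P_2$ be a single edge. The context $kP_2$ is the contranominal scale of size $k$.

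**Theorem 10.** *Let the positive context range over a hereditary class $\mathcal K$, and let the negative context be arbitrary.*

1. *If $kP_2\notin\mathcal K$ for some $k$, all minimal hypotheses can be computed in polynomial time.*
2. *Suppose that $\mathcal K$ includes all contranominal scales, but $kP_5\notin\mathcal K$ for some $k\ge2$. Then an additional minimal hypothesis can be found, or shown not to exist, in time $n^{k^{O(1)}}s^{O(\log s)}$, where $s=n+|\mathcal H|$. Generation is at least as hard as generating the minimal transversals of a hypergraph.*
3. *If $kP_5\in\mathcal K$ for all $k$, the additional minimal hypothesis problem is NP-complete.*

**Proof.** 1. This case is known; see [1]. Let $Z$ be a minimal set generating an intent. For each $a\in Z$, some object has all of $Z\setminus\{a\}$ and lacks $a$. These objects and attributes induce $|Z|P_2$, so $|Z|<k$. All intents can therefore be listed and compared in polynomial time.

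2. In a contranominal scale every attribute set is an intent. The minimal hypotheses are then the minimal transversals of the arbitrary hypergraph $\{N(f)\mid f\in G_-\}$. This proves the lower bound.

For the algorithm, we cover the positive intents by $n^{k^{O(1)}}$ distributive lattices of intents. Apply Theorem 5 to $\Lambda_+$, with $W$ the set of all vertices and with all copies of $P_5$ as patterns. Its assumptions hold by Lemma 4. Deleting $N(A)\cup D$ for each listed pair gives a subcontext, with object set $G_0$ and attribute set $M_0$, that omits $P_5$. For every intent $Y$, one of these subcontexts contains $Y^+\cup Y$, since this set spans no edge.

For each subcontext, consider the family $\mathcal D$ of the whole graph $\Lambda_+$ with $T=M_0$. Split it into pieces without pairs, as in Case 1 of Theorem 7. For the greatest member $Z$ of each nonempty piece, put $E=Z^{++}$ and

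$$\mathcal L=\{E\cap X^+\mid X\subseteq G_0\}.$$

By Proposition 1, $E\subseteq M_0$. All members of $\mathcal L$ are intents of $K_+$. Conversely, let $Y$ be an intent with $Y\subseteq M_0$ and $Y^+\subseteq G_0$. Then $Y\in\mathcal D$, so $Y\subseteq E$ for one of these sets $E$. Taking $X=Y^+$ shows that $Y\in\mathcal L$.

The sets $L_g=N(g)\cap E$, $g\in G_0$, are pairwise nested or disjoint, because the subcontext omits $P_5$. Their unions are therefore closed under both union and intersection. The family $\mathcal L$ consists of the complements of these unions in $E$, so it is a distributive lattice of sets. Its least member containing a set $Q\subseteq E$ is

$$\operatorname{cl}(Q)=E\setminus\bigcup\{L_g\mid g\in G_0,\ L_g\cap Q=\emptyset\}.$$

Its join-irreducible elements are the sets $\operatorname{cl}(\{a\})$ with $a\in E\setminus\operatorname{cl}(\emptyset)$.

Let $\mathcal A$ consist of the sets $\operatorname{cl}(H)$ with $H\in\mathcal H$ and $H\subseteq E$. For each $f\in G_-$ with $\operatorname{cl}(\emptyset)\subseteq\{f\}^-$, put into $\mathcal B$ the greatest member of $\mathcal L$ inside $\{f\}^-$. This member is the union of $\operatorname{cl}(\emptyset)$ and the join-irreducible elements inside $\{f\}^-$.

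No member of $\mathcal A$ is contained in a member of $\mathcal B$, because the former contains a hypothesis. The algorithm of [8] thus finds a hypothesis in $\mathcal L$ containing no member of $\mathcal H$, if there is one. Run it for every $\mathcal L$. If all runs fail, $\mathcal H$ is complete.

Otherwise take the hypothesis $Y$ found. Replace it by $Y\cap\{g\}^+$, $g\in G_+$, as long as this gives a smaller hypothesis. Every intent properly contained in $Y$ lies in some proper subset of $Y$ of this form. Hence the process stops at a minimal hypothesis, and this hypothesis is outside $\mathcal H$.

3. The preceding test of minimality shows membership in NP. For hardness, take the reduction of Theorem 8 for critical pair 6, and make every $v\in V$ adjacent to every negative example. This does not change the hypotheses inside $T$.

The graph $\Lambda_+$ is a disjoint union of paths $a,g,v,g',b$. Its intents are the sets that meet each $\{a,v,b\}$ in one of $\emptyset$, $\{a\}$, $\{b\}$, and $\{a,v,b\}$. Each set $\{a,v,b\}$ is now a hypothesis. It is minimal, because a port is adjacent to at most two negative examples and there are more than two such examples.

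Let $\mathcal H$ consist of these sets. Every intent meeting $V$ contains one of them. Thus an additional minimal hypothesis exists iff $T$ contains a hypothesis, that is, iff the formula is satisfiable. □

In case 3 there is no output-polynomial generation algorithm unless P = NP. Running such an algorithm for the time allowed for $|\mathcal H|$ outputs would decide whether $\mathcal H$ is complete. In case 2 there is none under the Exponential Time Hypothesis, since Kobayashi, Kurita, and Wasa [13] exclude output-polynomial generation of minimal transversals under that assumption.

## 7. Conclusion

Under separate hereditary restrictions on the two contexts, the search for a positive hypothesis inside a given object is NP-complete when the classes include arbitrarily many disjoint copies of one of six critical pairs. In every other case it is polynomial. Table 1 collects the consequences for unrestricted negative contexts.

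**Table 1**

| Hereditary class of positive contexts | HFPC | Generation of minimal hypotheses |
|---|---|---|
| Excludes some $kP_2$ | P | Polynomial |
| Includes all $kP_2$, excludes some $kP_5$ | P | Incremental quasi-polynomial; at least as hard as hypergraph dualization |
| Includes all $kP_5$ | NP-complete | Additional minimal hypothesis is NP-complete |

We have not classified generation when both contexts are restricted. Restrictions that couple the two contexts, such as bounded treewidth of the combined table, and restrictions on the object being classified are also outside the dichotomy.
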